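# Sharp Stability of Trajectory Constraints for General Soft Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for molecules and sequences are often trained by enforcing a constraint on complete trajectories. For the general mellowmax (GM) operator, Jiralerspong et al. (2025) proved that satisfying this constraint exactly is equivalent to optimality. Trained models satisfy it only approximately. We determine what approximate consistency guarantees, for GM and for a broad class of smooth operators. If the trajectory residuals lie in an interval of length $\varepsilon$ and the horizon is $H$, the worst-case total variation error has order $\min\{1,\kappa_H\varepsilon\}$, where $\kappa_H$ is $1$, $\sqrt H$ or $L^H$. The first case occurs when the policy is the gradient of the operator, the second for the remaining monotone operators, and the third for non-monotone operators with Lipschitz constant $L$. We compute $L$ and the boundaries between the regimes for all GM parameters. We also give a sampling rule under which the variance loss has an order-optimal condition number. Outside the first regime, every state-wise rule has an exponentially large one.

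## 1 Introduction

Many design problems in science involve objects built one part at a time and scored only when complete. A common approach is to learn a stochastic construction policy from a trajectory constraint, which ties all decisions along a path to the final reward. Trajectory balance does this for generative flow networks (GFNs; Malkin et al., 2022). Trajectory general mellowmax (TGM; Jiralerspong et al., 2025) does it for a family of operators with peakier targets.

TGM is justified by its authors' Theorem 4.1, which we call the *TGM theorem*: the constraint holds on all trajectories if and only if the policy is optimal at all states. This leaves open what a small nonzero residual implies. For GFNs there are error bounds independent of the horizon, but they use the fact that the residual is a log-likelihood ratio between sampler and target. That identity fails for GM, whose regularizer depends on the Q-values being learned.

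**Our contributions:** (1) We strengthen the TGM theorem to a **non-asymptotic error bound**, valid for every Q-function and for general soft operators (Thm. 4.1); (2) We prove matching lower bounds for every horizon and residual level, which yields a **stability trichotomy** (Thm. 4.2), and we place every GM operator in it (Thm. 4.3); (3) We determine how the conditioning of the variance loss depends on the training distribution, and show that a **switching rule** is order-optimal (Thm. 5.1).

## 2 Related work

Exact trajectory constraints go back to path consistency learning (Nachum et al., 2017), which was extended to other regularizers by Chow et al. (2018) and Brekelmans et al. (2022). The closest quantitative results concern GFNs. Lei et al. (2026) show that a trajectory balance residual of magnitude at most $\delta$ gives total variation error at most $1-e^{-2\delta}$. Hu et al. (2026) bound the symmetric KL divergence by the square root of the expected loss, times a coverage factor. In KL-regularized RL with a fixed reference policy, Yuan et al. (2025) bound suboptimality by a trajectory residual. All three treat logsumexp backups, which belong to the first of our regimes. We show that the horizon-free GFN guarantees fail in the other two.

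On the operator side, mellowmax is non-expansive (Asadi & Littman, 2017). For soft mellowmax, Gan et al. (2021) give a sufficient condition for contraction and an example of expansion. Exponentiated soft mellowmax is a Gini mean, and such means are known to be non-monotone in general (Beliakov et al., 2015). For shift-equivariant maps, monotonicity is equivalent to non-expansiveness (Crandall & Tartar, 1980). These are one-step statements, whereas we determine the error of the whole sampler.

Our proofs borrow the view of an arbitrary Q-function as optimal for an implicit reward (e.g., Garg et al., 2021). The switching rule combines roll-in/roll-out sampling (Ross & Bagnell, 2014) with the classical importance sampling choice of probabilities proportional to absolute weights.

## 3 Background and Motivation

**Discrete compositional processes (DCPs).** A DCP is a finite directed acyclic graph with a single source $s_0$ and a reward $r(x)$ at each terminal state $x$. Action $a$ leads from $s$ to $s_a$. We fix $k\ge2$ and write $\mathcal D_H$ for the DCPs with at most $k$ actions per state and at most $H$ actions per trajectory.

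**Soft schemes.** A *scheme* specifies, for each number of actions $m\le k$, a $C^2$ operator $T:\mathbb R^m\to\mathbb R$ and a $C^1$ policy map $\pi$ from $\mathbb R^m$ to the open simplex. We require:

- **(S1)** $T(z+t\mathbf 1)=T(z)+t$ and $\pi(z+t\mathbf 1)=\pi(z)$.
- **(S2)** For some $b>0$, all $z$ and all nonconstant $h$,
$$0<\sum_a\frac{(D\pi(z)[h])_a^2}{\pi_a(z)}\le b^2\,\mathrm{Var}_{a\sim\pi(z)}(h_a).$$
- **(S3)** $L:=\max_{m\le k}\sup_z\|\nabla T(z)\|_1$ is finite.

By (S1), the entries of $\nabla T$ sum to one. Hence $L\ge1$, with equality exactly when $T$ is monotone. The softmax $\sigma_b(z)\propto e^{bz}$ satisfies (S2) with equality on the right.

We call a scheme *conjugate* if $\pi=\nabla T$. Examples are the regularized MDPs of Geist et al. (2019) with a smooth regularizer that has interior maximizers and is strongly convex relative to negative entropy (App. A.3).

**General mellowmax.** For $\mathtt q\in[0,1]$, $\alpha\ge0$ and $\omega>0$, put $b=\mathtt q\alpha+\omega$ and $c=\mathtt q\alpha/\omega$. GM is the scheme
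$$T(z)=\frac1\omega\Big(\log\sum_ae^{bz_a}-\mathtt q\log\sum_ae^{\alpha z_a}\Big),\qquad\pi=\sigma_b .$$
Its gradient is
$$\nabla T=(1+c)\sigma_b-c\,\sigma_\alpha. \tag{1}$$

**Targets and residuals.** A Q-function $Q=(Q_s)_s$ induces a trajectory law $P^Q$ by following $\pi(Q_s)$. The target is $P^*=P^{Q^*}$, where
$$v^*(x)=r(x),\qquad Q^*_s[a]=v^*(s_a),\qquad v^*(s)=T(Q_s^*).$$
For a trajectory $\tau$ with steps $(s_i,a_i)$ and endpoint $x$, define
$$e_Q(\tau)=\sum_i\big(Q_{s_i}[a_i]-T(Q_{s_i})\big)-r(x),\qquad \varepsilon(Q)=\max_\tau e_Q(\tau)-\min_\tau e_Q(\tau).$$
For GM, $z_a-T(z)=\omega^{-1}(\log\sigma_b(z)_a-\mathtt q\log\sigma_\alpha(z)_a)$. The TGM theorem therefore states that $P^Q=P^*$ if and only if $e_Q\equiv-v^*(s_0)$. The TGM algorithm minimizes the VarGrad loss $\mathrm{Var}_\mu(e_Q)$ under a training distribution $\mu$ (Richter et al., 2020).

### 3.1 Limitations of exact consistency

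**Motivating example.** Take $\mathtt q=\alpha=\omega=1$ and $k=20$. At $z=(\log19,0,\dots,0)$, Eq. (1) gives
$$\nabla T(z)=\big(1.4,-\tfrac{0.4}{19},\dots,-\tfrac{0.4}{19}\big),\qquad\|\nabla T(z)\|_1=1.8 .$$
Consider a tree of depth $n$ in which every optimal Q-vector is a shift of $z$. Change each reward by $\pm\delta$, with the sign of the product of the gradient entries along its path. The resulting Q-function has $\varepsilon(Q)=2\delta$, yet its root value moves by $1.8^n\delta$ to first order in $\delta$. A decision placed above this tree inherits that error. At horizon $237$, the sequence length of the protein task GFP in Jiralerspong et al. (2025), the factor $1.8^{236}$ exceeds $10^{60}$.

## 4 Approximate Trajectory Consistency

Two sets of weights matter. The policy $\pi$ determines which decisions the sampler meets, and the gradient $\nabla T$ determines how later residuals affect those decisions.

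### 4.1 A quantitative trajectory theorem

Define the *influence policy* $\iota(z)=|\nabla T(z)|/\|\nabla T(z)\|_1$. The *switching law* of $Q$ draws $i\in\{1,\dots,H\}$ with probability proportional to $L^{-2i}$. It follows $\pi(Q_s)$ for the first $i$ actions and $\iota(Q_s)$ afterwards, stopping on termination. For conjugate schemes it is just $P^Q$.

Let $\mu_t$ be the switching law of the optimal Q-values for the trajectory reward $r+te_Q$ (App. A.1), and let $\bar\mu=\int_0^1\mu_t\,dt$. Set $\Lambda_H=1$ for conjugate schemes and $\Lambda_H=\sum_{j=0}^{H-1}L^{2j}$ otherwise.

**Theorem 4.1 (Approximate consistency).** *For every scheme, every DCP in $\mathcal D_H$ and every Q-function $Q$,*
$$\mathrm{TV}(P^Q,P^*)\le\frac b2\sqrt{\Lambda_H\,\mathrm{Var}_{\bar\mu}(e_Q)}\le\frac b4\sqrt{\Lambda_H}\;\varepsilon(Q).$$

The proof is in App. A. The bound passes to the distributions of generated objects. It also covers any training distribution $\mu$ with $\bar\mu\le C\mu$, since then $\mathrm{Var}_{\bar\mu}\le C\,\mathrm{Var}_\mu$.

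The TGM theorem is the case $\varepsilon(Q)=0$. The bound gives $P^Q=P^*$, so the policies agree at every state by positivity. Conversely, equal softmax policies force each $Q_s-Q_s^*$ to be constant, and then $e_Q$ telescopes to $-v^*(s_0)$.

### 4.2 The stability trichotomy

The best guarantee available at residual level $\varepsilon$ is
$$M_H(\varepsilon)=\sup\big\{\mathrm{TV}(P^Q,P^*):\text{ DCP in }\mathcal D_H,\ \varepsilon(Q)\le\varepsilon\big\}.$$

**Theorem 4.2 (Trichotomy).** *Fix a scheme for which the supremum in (S3) is attained, and let*
$$\kappa_H=\begin{cases}1&\text{if the scheme is conjugate},\\ \sqrt H&\text{if it is not conjugate and }L=1,\\ L^H&\text{if }L>1.\end{cases}$$
*There are $c_0,C_0>0$, depending only on the scheme, such that for all $H\ge1$ and $\varepsilon>0$,*
$$c_0\min\{1,\kappa_H\varepsilon\}\le M_H(\varepsilon)\le C_0\min\{1,\kappa_H\varepsilon\}.$$
*For each $H$, a single tree with fixed rewards witnesses the lower bound for all $\varepsilon$.*

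See App. B for the proof. If the supremum is not attained, the same proof gives the lower bound with $\lambda^H$ for any $\lambda\in(1,L)$. Because the witnesses are trees, the lower bounds also hold for generated objects.

In the middle regime, value errors never grow. They can nevertheless keep fluctuating along a sampled trajectory, because they form a martingale under $\nabla T$ but not under $\pi$.

### 4.3 Regimes of general mellowmax

**Theorem 4.3 (GM regimes).** *GM is conjugate if and only if $\mathtt q\alpha=0$ or $b=\alpha$. Otherwise, with $\rho=b/\alpha$, the supremum in (S3) is attained and*
$$L=1+2\max_{t\in[0,1]}\left\{ct-\frac{(1+c)\,t^\rho}{t^\rho+(k-1)^{|\rho-1|}(1-t)^\rho}\right\}. \tag{2}$$
*The three regimes are those of Table 1.*

| Regime | GM parameters | Order of $M_H(\varepsilon)$ |
|---|---|---|
| Conjugate | $\mathtt q\alpha=0$ or $b=\alpha$ | $\min\{1,\varepsilon\}$ |
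| Monotone, not conjugate | $\mathtt q\alpha>0$, $b<\alpha$ and $(k-1)(\alpha-b)\,\mathtt q^{\alpha/(\alpha-b)}\le\omega$ | $\min\{1,\sqrt H\varepsilon\}$ |
| Non-monotone | all other values | $\min\{1,L^H\varepsilon\}$ |

*Table 1: Worst-case sampling error of TGM. See App. C for proofs.*

Vocabulary size can decide the regime. For $(\mathtt q,\alpha,\omega)=(\frac12,4,1)$, GM is monotone exactly when $k\le17$, which includes nucleotides but not amino acids.

The biological design experiments of Jiralerspong et al. (2025) use $\alpha=1$ and $\omega\ge1$, so all their settings with $\mathtt q>0$ have $b>\alpha$. In that range, exponential amplification does not need rewards that grow with the horizon.

**Proposition 4.1 (Bounded rewards).** *Let $\mathtt q\alpha>0$ and $b>\alpha$. There are $R<\infty$, $\lambda>1$ and $c_0>0$ such that, for every $H$, some binary tree in $\mathcal D_H$ with $|r|\le R$ satisfies*
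$$\sup_{\varepsilon(Q)\le\varepsilon}\mathrm{TV}(P^Q,P^*)\ge c_0\min\{1,\lambda^H\varepsilon\}\qquad\text{for all }\varepsilon>0 .$$

In all our lower bounds, $Q$ is exactly optimal for a perturbed terminal reward. They therefore also measure how sensitive the GM target itself is to errors in a proxy reward.

## 5 Conditioning of the variance loss

We now ask which trajectories the loss should be evaluated on. A *sampling rule* assigns a trajectory law $\mu^Q$ to each DCP and Q-function. Its condition number near the optimum is
$$\mathrm{cond}_H=\sup_{\mathcal D_H}\ \limsup_{0<\varepsilon(Q)\to0}\ \frac{\mathrm{TV}(P^Q,P^*)}{\sqrt{\mathrm{Var}_{\mu^Q}(e_Q)}},$$
where a zero denominator gives $\infty$.

A rule is *state-wise* if it follows $\nu(Q_s)$ for a continuous, positive, shift-invariant policy map $\nu$. This includes on-policy sampling, tempering and per-step uniform exploration. For such a rule, let
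$$\chi=\max_{m\le k}\sup_z\max\left\{\sum_a\frac{(\partial_aT(z))^2}{\nu_a(z)},\ \sum_a\frac{\pi_a(z)^2}{\nu_a(z)}\right\}.$$

**Theorem 5.1 (Optimal sampling).** *For GM, with $\kappa_H$ and $c_0$ as in Thm. 4.2:*

1. *Every sampling rule has $\mathrm{cond}_H\ge c_0\kappa_H$.*
2. *The switching law of $Q$ has $\mathrm{cond}_H\le\frac b2\sqrt{\Lambda_H}=O(\kappa_H)$.*
3. *If GM is not conjugate, every state-wise rule has $\chi>1$ and, for $H\ge2$,*
$$\tfrac b4\,\chi^{(H-1)/2}\le\mathrm{cond}_H\le bH\chi^{H/2}.$$
*For on-policy sampling with $b>2\alpha$, moreover, $\chi=\infty$.*

In the middle regime, one switch per trajectory thus reduces the condition number from exponential to $\sqrt H$. The switching law is computable from the learned Q-values.

Finally, even access to target samples does not restore a horizon-free guarantee like the one Hu et al. (2026) prove for GFNs.

**Proposition 5.1.** *If GM is not conjugate, there are $c_0,c_1>0$ with the following property. For every $H\ge2$, some tree in $\mathcal D_H$ and some $Q$ with $\varepsilon(Q)\le1$ satisfy*
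$$\mathrm{TV}(P^Q,P^*)\ge c_0,\qquad\mathrm{Var}_{(P^Q+P^*)/2}(e_Q)\le e^{-c_1H}.$$

Both results are proved in App. D.

## 6 Conclusion

We replaced the exact equivalence behind TGM by an error bound that is sharp in both the residual and the horizon. The horizon dependence is decided by whether the operator is monotone and whether its gradient is the sampling policy. Our lower bounds are worst-case and do not show that any particular trained sampler is inaccurate. The optimality of the switching rule concerns conditioning near the solution, and its effect on training remains to be tested.

# Appendix

## A Upper bounds

### A.1 Interpolating between target and sampler

Write $e=e_Q$. A *prefix* $\zeta$ is a path from $s_0$, $|\zeta|$ is its number of actions, and $\zeta a$ is its extension by $a$. For $t\in[0,1]$, put $V_t(\tau)=r(x)+te(\tau)$ on complete trajectories. On other prefixes, put
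$$z_t(\zeta)=(V_t(\zeta a))_a,\qquad V_t(\zeta)=T(z_t(\zeta)).$$
Let $P_t$ and $\mu_t$ be the policy law and the switching law obtained by using the Q-vector $z_t(\zeta)$ at $\zeta$.

**Lemma A.1.** *If $\zeta$ ends at a nonterminal state $s$, then $z_0(\zeta)=Q^*_s$ and $z_1(\zeta)-Q_s$ is a constant vector. In particular, $P_0=P^*$ and $P_1=P^Q$. The derivative $U_t=\partial_tV_t$ satisfies*
$$U_t(\tau)=e(\tau),\qquad U_t(\zeta)=\sum_a\partial_aT(z_t(\zeta))\,U_t(\zeta a). \tag{3}$$

*Proof.* At $t=0$ the recursion is the one defining $v^*$. For $t=1$, let $G(\zeta)$ be the sum of $Q_{s_i}[a_i]-T(Q_{s_i})$ along $\zeta$. Then $G=V_1$ on complete trajectories, and (S1) gives $T((G(\zeta a))_a)=G(\zeta)$. Hence $V_1=G$ everywhere, which proves the claim about $z_1$. Eq. (3) is the chain rule. ∎

### A.2 Proof of Thm. 4.1

Write $\partial_t\log P_t(\tau)=\sum_{i=1}^H\xi_i$, where $\xi_i$ is the derivative of the log-probability of the $i$-th action, or zero after termination. The $\xi_i$ are martingale differences under $P_t$. By (S2),
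$$I_t:=\mathbb E_{P_t}(\partial_t\log P_t)^2\le b^2\sum_{\zeta\text{ incomplete}}P_t(\zeta)\,\mathrm{Var}_{a\sim\pi(z_t(\zeta))}\big(U_t(\zeta a)\big). \tag{4}$$
By Cauchy–Schwarz,
$$\mathrm{TV}(P_1,P_0)\le\frac12\int_0^1\mathbb E_{P_t}|\partial_t\log P_t|\,dt\le\frac12\Big(\int_0^1I_t\,dt\Big)^{1/2}. \tag{5}$$
Let $\bar e$ be any constant. We claim that $I_t\le b^2\Lambda_H\mathbb E_{\mu_t}(e-\bar e)^2$.

**Conjugate schemes.** By (3), $U_t$ is a martingale under $P_t=\mu_t$ with final value $e$. The sum in (4) thus equals $\mathrm{Var}_{P_t}(e)$, and the claim follows.

**Other schemes.** The weights in (3) sum to one, so Jensen's inequality gives
$$(U_t(\zeta)-\bar e)^2\le L^2\sum_a\iota_a(z_t(\zeta))\,(U_t(\zeta a)-\bar e)^2 .$$
Let $\mu_{t,i}$ be the law that switches after $i$ actions. Applying this inequality at most $H-i$ times yields
$$\sum_{|\zeta|=i}P_t(\zeta)(U_t(\zeta)-\bar e)^2\le L^{2(H-i)}\,\mathbb E_{\mu_{t,i}}(e-\bar e)^2 .$$
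Bound each variance in (4) by the second moment about $\bar e$, and sum over $i=1,\dots,H$. Since $\sum_iL^{2(H-i)}\mu_{t,i}=\Lambda_H\mu_t$, the claim follows.

Taking $\bar e=\mathbb E_{\bar\mu}e$ and using (5) proves the first inequality. The second holds because a variable with range $\varepsilon$ has variance at most $\varepsilon^2/4$. ∎

### A.3 Regularized MDPs give conjugate schemes

Let $\Omega$ be $C^2$ on the open simplex, with $\Omega(p)-b^{-1}\sum_ap_a\log p_a$ convex. Suppose $T(z)=\max_p\{\langle p,z\rangle-\Omega(p)\}$ always has an interior maximizer $\pi(z)$. Then $\pi=\nabla T$, and (S1) and (S3) are immediate.

By the implicit function theorem, $\pi$ is $C^1$, and $y=D\pi(z)[h]$ satisfies $\nabla^2\Omega(y,y')=\langle h,y'\rangle$ for all tangent vectors $y'$. Thus $y\ne0$ for nonconstant $h$, and
$$b^{-1}\sum_a\frac{y_a^2}{\pi_a}\le\langle h,y\rangle\le\Big(\mathrm{Var}_\pi(h)\sum_a\frac{y_a^2}{\pi_a}\Big)^{1/2}.$$
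This proves (S2).

## B Proof of Thm. 4.2

The upper bounds follow from Thm. 4.1, because $\Lambda_H=H$ in the second regime and $\Lambda_H\le L^{2H}/(L^2-1)$ in the third.

### B.1 Constructions and the conjugate case

**Perturbations.** Given $u$ on the leaves of a tree, let $Q$ be the optimal Q-function for $r+u$. By telescoping, $e_Q$ equals $u(x)$ up to a constant. Hence $\varepsilon(Q)=\max u-\min u$. We extend $u$ to all nodes as the change in optimal value, and call it the *error*.

**$z$-trees.** Fix $z\in\mathbb R^m$, shifted so that $T(z)=0$. In a *$z$-tree*, the root has label $0$, and an internal node with label $v$ has $m$ children with labels $v+z_a$. Each leaf's reward is its label. By (S1), all labels are optimal values and
$$u(s)=T\big(z+(u(s_a))_a\big). \tag{6}$$

**Forks.** The *fork* over a $z$-tree has a new root with two actions. The first enters the tree. The second ends at an unperturbed leaf of reward $0$. If the tree's root has error $u$, the first decision changes from $\pi(0,0)$ to $\pi(u,0)$. By (S2), there are $u_0,c_1>0$ such that
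$$\mathrm{TV}(P^Q,P^*)\ge|\pi_1(u,0)-\pi_1(0,0)|\ge c_1u\qquad(0\le u\le u_0). \tag{7}$$
The fork over a single leaf, with $u=\min\{\varepsilon,u_0\}$, proves the lower bound in the conjugate case.

### B.2 Exponential amplification

**Lemma B.1.** *Let $T(z)=0$, $w=\nabla T(z)$ and $\lambda>1$. Suppose $\psi:\mathbb R\to[0,1]$ satisfies $\psi(0)=1$ and*
$$\sum_a|w_a|\,\psi(v+z_a)\ge\lambda\psi(v)\qquad\text{for all }v. \tag{8}$$
*Grow a $z$-tree, stopping at depth $n$ or at a label where $\psi=0$. For every $\delta>0$, each root error of magnitude at most $c_2\min\{1,\lambda^n\delta\}$ is produced by leaf errors in $[-\delta,\delta]$. Here $c_2>0$ is independent of $n$ and $\delta$.*

*Proof.* By Taylor's theorem, there is $K\ge1$ such that
$$|T(z+h)-\langle w,h\rangle|\le K\|h\|_\infty\sum_a|w_ah_a|$$
whenever $\|h\|_\infty\le1$ and $h$ is supported on $\{a:w_a\ne0\}$. Define
$$\delta_0=\min\Big\{\delta,\frac{\lambda-1}{2K\lambda^n}\Big\},\qquad\delta_{j+1}=\lambda\delta_j(1-K\delta_j).$$
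Inductively, $0<\delta_j\le\lambda^j\delta_0$ for $j\le n$. Thus $\sum_{j<n}K\delta_j\le\frac12$, and so $\delta_n\ge\lambda^n\delta_0/2$.

We show by induction on $j$ that a node of depth $n-j$ and label $v$ can be given any error of magnitude at most $\delta_j\psi(v)$. This is clear for leaves. For an internal node of depth $n-j-1$, its children can independently be given the errors $th_a$, for any $t\in[-1,1]$, where
$$h_a=\delta_j\,\mathrm{sign}(w_a)\,\psi(v+z_a).$$
The Taylor bound and (8) give $T(z+h)\ge\delta_{j+1}\psi(v)$ and $T(z-h)\le-\delta_{j+1}\psi(v)$. Eq. (6) and the intermediate value theorem complete the induction. ∎

If $L>1$, choose $z$ with $\|\nabla T(z)\|_1=L$. Apply the lemma with $\psi\equiv1$, $\lambda=L$, $n=H-1$ and $\delta=\varepsilon/2$. Eq. (7) then gives the required lower bound.

### B.3 The square-root lower bound

Suppose the scheme is not conjugate. Choose $z$ with $T(z)=0$ and $w:=\nabla T(z)\ne p:=\pi(z)$. A positive multiple $d$ of $(p-w)-\langle w,p-w\rangle\mathbf 1$ satisfies
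$$\|d\|_\infty=1,\qquad\langle w,d\rangle=0,\qquad\gamma:=\langle p,d\rangle\in(0,1].$$
Put $\phi(t)=T(z+td)$. Then $|\phi(t)|\le Kt^2$ on $[-1,1]$ for some $K$.

The vector $d$ is nonconstant. By (S2), Pinsker's inequality and smoothness, we can choose $c_3>0$ and $0<\eta\le\gamma/128$ with $K\eta\le\gamma/4$ such that, for $|t|\le\eta$,
$$\langle\pi(z+td),d\rangle\ge\frac\gamma2,\qquad\mathrm{KL}(\pi(z+td)\|p)\ge c_3t^2,\qquad\Big|\frac{\pi_a(z+td)}{p_a}-1\Big|\le\frac{|t|}\eta. \tag{9}$$

**Construction.** Take the full $z$-tree of depth $H$ and let $\delta=\min\{\varepsilon/2,H^{-1/2}\}$. We assign a number $y\in(-1,1)$ to each node, starting with $0$ at the root. At a node with number $y$, set
$$\ell=1-|y|,\qquad t=-\eta\delta\ell\,\mathrm{sgn}(y),$$
with the convention $\mathrm{sgn}(0)=1$. Child $a$ receives $y+\Delta_a$, where
$$\Delta_a=\frac{td_a-\phi(t)}\delta,\qquad|\Delta_a|\le2\eta\ell\le\frac\ell2 .$$
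All numbers therefore stay in $(-1,1)$. By (S1), $u=\delta y$ satisfies (6). The resulting $Q$ has $\varepsilon(Q)\le\varepsilon$, and its policy at the node is $\pi(z+td)$.

**The errors keep fluctuating.** Under $P^Q$, Eq. (9) gives
$$\mathrm{sgn}(y)\,\mathbb E\Delta_a\le-\eta\ell\gamma/2+K\eta^2\ell\le-\eta\ell\gamma/4 .$$
Let $W(y)=-\log(1-y^2)\ge0$. We have $W'(y)=2y/((1+|y|)\ell)$, and $W''\le8/\ell^2$ within distance $\ell/2$ of $y$. Hence
$$\mathbb E\,W(y+\Delta_a)-W(y)\le-\frac{\eta\gamma}4|y|+16\eta^2 .$$
Summing along a trajectory and using $W(0)=0$ gives
$$\frac1H\sum_{i<H}\mathbb E|y_i|\le\frac{64\eta}\gamma\le\frac12 .$$
By Jensen's inequality, $\sum_{i<H}\mathbb E\ell_i^2\ge H/4$. Put $Z=P^Q/P^*$, and take all norms under $P^*$. The inequality $\log Z\le Z-1$ and the chain rule for KL give
$$\|Z-1\|_2^2\ge\mathrm{KL}(P^Q\|P^*)\ge c_3\eta^2H\delta^2/4. \tag{10}$$

**From KL to total variation.** Write the likelihood ratio after $i$ actions as $Z_i=Z_{i-1}(1+Y_i)$. Under $P^*$, $Y_i$ has conditional mean zero, and $|Y_i|\le\delta\le1$ by (9). The conditional mean of $(1+Y_i)^4$ is thus at most $1+11\delta^2$. Since $H\delta^2\le1$, we get $\|Z_i\|_4^4\le e^{11}$.

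Burkholder's inequality (Burkholder, 1973), combined with the triangle inequality, states that $\|\sum_iX_i\|_4^2\le C\sum_i\|X_i\|_4^2$ for martingale differences $X_i$ and an absolute constant $C$. Taking $X_i=Z_{i-1}Y_i$ gives $\|Z-1\|_4^2\le C'H\delta^2$. By Hölder's inequality and (10),
$$2\,\mathrm{TV}(P^Q,P^*)=\|Z-1\|_1\ge\frac{\|Z-1\|_2^3}{\|Z-1\|_4^2}\ge c_4\sqrt H\,\delta=c_4\min\{\sqrt H\varepsilon/2,\,1\}.$$
In all three cases, the tree and its rewards are independent of $\varepsilon$. ∎

## C General mellowmax

### C.1 Proof of Thm. 4.3

By (1), $\nabla T-\pi=c(\sigma_b-\sigma_\alpha)$, which gives the conjugacy criterion. Assume from now on that $c>0$ and $\rho\ne1$.

**The constant $L$.** Since $w=\nabla T(z)$ sums to one,
$$\|w\|_1=1+2\max_B\{c\,\sigma_\alpha(z)(B)-(1+c)\,\sigma_b(z)(B)\},$$
where $B$ ranges over sets of actions. The empty and full sets correspond to $t=0$ and $t=1$ in (2).

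For any other $B$, put $p=\sigma_\alpha(z)$ and $t=p(B)$. Then $\sigma_b(z)(B)=X/(X+Y)$, with $X=\sum_{a\in B}p_a^\rho$ and $Y=\sum_{a\notin B}p_a^\rho$. Both sums have at most $k-1$ terms, so convexity or concavity gives
$$\begin{aligned}\rho>1:&\quad X\ge(k-1)^{1-\rho}t^\rho,&&Y\le(1-t)^\rho;\\ \rho<1:&\quad X\ge t^\rho,&&Y\le(k-1)^{1-\rho}(1-t)^\rho.\end{aligned}$$
This proves "$\le$" in (2). For each $t\in(0,1)$, equality in these bounds holds with $k$ actions and $p$ constant on $B$ and on its complement. Take $|B|=k-1$ if $\rho>1$ and $|B|=1$ if $\rho<1$.

The expression in (2) has endpoint values $0$ and $-1$. A positive maximum is therefore interior, and is attained at a finite $z$. If the maximum is zero, every $z$ attains $L=1$.

**The threshold.** If $\rho>1$, the expression is $ct-O(t^\rho)$, which is positive for small $t>0$. If $\rho<1$, substitute $t=1/(1+(k-1)y)$ with $y>0$. The expression becomes
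$$\frac c{1+(k-1)y}-\frac{1+c}{1+(k-1)y^\rho}.$$
It is positive exactly when $(k-1)(cy^\rho-(1+c)y)>1$. The concave function $cy^\rho-(1+c)y$ is maximized at $y^{1-\rho}=c\rho/(1+c)=\mathtt q$, where it equals $(\alpha-b)\mathtt q^{\alpha/(\alpha-b)}/\omega$. Table 1 now follows from Thm. 4.2. ∎

### C.2 Proof of Prop. 4.1

We construct a compactly supported $\psi$ for Lemma B.1. For a gap $g\ge0$, let
$$D(g)=-T(0,-g),\qquad N(g)=-D'(g)=\frac c{1+e^{\alpha g}}-\frac{1+c}{1+e^{bg}} .$$
The vector $z=(D,D-g)$ has $T(z)=0$ and gradient $w=(1+N,-N)$. We have $N(0)=-\frac12$. As $g\to\infty$, the assumption $b>\alpha$ gives $N\sim ce^{-\alpha g}$ and $D\sim(c/\alpha)e^{-\alpha g}$. Thus $N$ has a largest zero $g_0$, is positive beyond it, and $D(g_0)=\int_{g_0}^\infty N>0$.

For $g\ge g_0$,
$$\sum_a|w_a|z_a=(1+2N)D-Ng .$$
This is positive at $g_0$ and negative for large $g$. Choose $g_0<g_1<g_2$ so that it is positive at $g_1$ and negative at $g_2$. For small enough $\theta>0$:

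- $\sum_a|w_a|\sin(\theta z_a)$ has opposite signs at $g_1$ and $g_2$.
- Throughout $[g_1,g_2]$, $\theta\|z\|_\infty\le1$ and $\sum_a|w_a|\cos(\theta z_a)>1$, because $\|w\|_1=1+2N>1$ on this compact interval.

Fix $g\in[g_1,g_2]$ where the sine sum vanishes, and let $\lambda>1$ be the cosine sum. Put $\psi(v)=\max\{\cos\theta v,0\}$ for $|\theta v|\le2$, and $\psi(v)=0$ otherwise.

If $\psi(v)>0$, then $|\theta(v+z_a)|\le3$, so $\psi(v+z_a)\ge\cos(\theta v+\theta z_a)$. The addition formula gives
$$\sum_a|w_a|\psi(v+z_a)\ge\lambda\cos\theta v=\lambda\psi(v).$$
If $\psi(v)=0$, (8) is trivial. All labels in the tree of Lemma B.1 have magnitude at most $R=3/\theta$. That lemma, with $n=H-1$ and $\delta=\varepsilon/2$, and Eq. (7) finish the proof. ∎

## D The variance loss

### D.1 Proof of Thm. 5.1

**Part 1.** Use the fixed tree from Thm. 4.2, let $\varepsilon\to0$, and note that $\mathrm{Var}_\mu(e_Q)\le\varepsilon^2/4$ for every $\mu$.

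**Part 2.** Fix a DCP. By (3), every $U_t(\zeta)$ is within $L^H\varepsilon(Q)$ of $\min e_Q$. As $\varepsilon(Q)\to0$, the vectors $z_t(\zeta)$ therefore converge to $z_0(\zeta)$ modulo constants, uniformly in $t$.

The law $\mu_0$ has full support, since it contains $\mu_{0,H}=P^*$ as a component. Hence $\bar\mu/\mu_1\to1$ uniformly. By Lemma A.1, $\mu_1$ is the switching law of $Q$, so Thm. 4.1 gives the claim.

**Part 3, the value of $\chi$.** If a vector $y$ sums to one, then
$$\sum_a\frac{y_a^2}{\nu_a}=1+\sum_a\frac{(y_a-\nu_a)^2}{\nu_a}.$$
Where $\nabla T\ne\pi$, the policy $\nu$ cannot equal both, so $\chi>1$. For $\nu=\sigma_b$ and $z=(0,-g)$, Eq. (1) gives $(\partial_2T)^2/\nu_2\sim c^2e^{(b-2\alpha)g}$ when $b>2\alpha$. This is unbounded in $g$.

**Part 3, upper bound.** Assume $\chi<\infty$. Let $N_t$ be the law that follows $\nu(z_t(\zeta))$, and put $\bar e=\mathbb E_{N_1}e$. Induction on $i$ gives $\sum_{|\zeta|=i}P_t(\zeta)^2/N_t(\zeta)\le\chi^i$. Applying Cauchy–Schwarz to (3) and iterating gives
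$$\sum_{|\zeta|=i}N_t(\zeta)(U_t(\zeta)-\bar e)^2\le\chi^{H-i}\,\mathbb E_{N_t}(e-\bar e)^2 .$$
For softmax policies, $\xi_i/b$ is the value of $U_t$ after action $i$, minus its conditional mean. Thus
$$\mathbb E_{P_t}|\xi_i|\le2b\sum_{|\zeta|=i}P_t(\zeta)|U_t(\zeta)-\bar e|\le2b\chi^{H/2}\big(\mathbb E_{N_t}(e-\bar e)^2\big)^{1/2}.$$
Sum over $i$ and use the first inequality in (5). As in Part 2, $N_t/N_1\to1$ uniformly, which proves the upper bound.

**Part 3, lower bound.** Fix $z$ with $T(z)=0$. Write $w=\nabla T(z)$, $p=\pi(z)$, $\nu=\nu(z)$ and $n=H-1$. Put $X=\sum_aw_a^2/\nu_a$ and $Y=\sum_ap_a^2/\nu_a$. We use leaf errors $\delta f$ with $\delta\downarrow0$, for which the loss is at most $\delta^2(\mathbb E_{N_0}f^2+o(1))$.

First take the fork over the full $z$-tree of depth $n$. On that tree's leaves, set $f=\prod_iw_{a_i}/\nu_{a_i}$. Then $\mathbb E_{N_0}f^2\le X^n$. By (6), the tree's root has error $\delta X^n+o(\delta)$, so the first decision alone gives $\mathrm{TV}\ge\frac b4\delta X^n+o(\delta)$. Hence $\mathrm{cond}_H\ge\frac b4X^{n/2}$.

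Next take the full $z$-tree of depth $n$, and give each leaf of label $v$ two terminal children of reward $v-T(0,0)$. On these two children, set $f=\pm\frac12\prod_ip_{a_i}/\nu_{a_i}$. Since $\nabla T(0,0)=(\frac12,\frac12)$, only the last decision changes to first order. Thus $\mathrm{TV}=\frac b4\delta Y^n+o(\delta)$, while $\mathbb E_{N_0}f^2=Y^n/4$. Hence $\mathrm{cond}_H\ge\frac b2Y^{n/2}$.

Taking the supremum over $m$ and $z$ completes the proof. ∎

### D.2 Proof of Prop. 5.1

If $L>1$, use the construction of App. B.2 with $\varepsilon=L^{-H}$.

Suppose $L=1$. Choose $z$ with $T(z)=0$ and an action $a$ with $\partial_aT(z)>\pi_a(z)$. Let $\beta$ be the midpoint of these two numbers. By continuity, there are $\gamma,\delta\in(0,1]$ such that
$$\partial_aT(z+h)\ge\beta+\gamma,\qquad\pi_a(z+h)\le\beta-\gamma\qquad\text{for all }h\in[0,\delta]^m .$$
Take the fork over the full $z$-tree of depth $n=H-1$. Let $E$ be the set of that tree's leaves whose paths use $a$ at least $\beta n$ times, and put $u=\delta\mathbf 1_E$. By monotonicity, all errors lie in $[0,\delta]$.

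The Azuma–Hoeffding inequality gives $P^*(E),P^Q(E)\le e^{-2\gamma^2n}$. The loss under their average is therefore at most $e^{-2\gamma^2n}\le e^{-\gamma^2H}$.

On the other hand, with $h=(u(s_{a'}))_{a'}$, Eq. (6) reads
$$u(s)=\langle\bar w_s,h\rangle,\qquad\bar w_s=\int_0^1\nabla T(z+th)\,dt .$$
Each $\bar w_s$ is a probability vector with $\bar w_s[a]\ge\beta+\gamma$. The error at the tree's root is $\delta$ times the probability of $E$ under these transition probabilities. By Azuma–Hoeffding again, it is at least $\delta(1-e^{-2\gamma^2})$. The probability of the fork's first action thus changes by at least a positive constant independent of $H$. ∎
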